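# The Price of a Small Search Space in Lipschitz Reinforcement Learning Problems in Continuous Time and Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Off-policy policy iteration (PI) in continuous time can use a very small search space. For input-affine dynamics with $m$ inputs, Lee and Sutton probe each state with only $m+1$ actions. We determine what this costs when states and accumulated rewards are measured with worst-case error $\delta$. We consider bounded Lipschitz input-affine dynamics with more state variables than inputs, actions in a cube, a quadratic action penalty, and an unknown bounded Lipschitz state reward. The discount rate is at least twice the Lipschitz constant of the dynamics.

The minimax loss of return is of order $\delta^{1/2}$ with $m+1$ constant actions and $\delta^{2/3}$ with all constant actions, and we find its order for every search space in between. For $m\ge2$, one well-chosen time-varying behavior gives the sharp order $\delta^{(m+1)/(2m+1)}$. Also for $m\ge2$, $N$ adaptively chosen trajectories give the sharp order $(\delta/\ln N)^{2/3}+\delta$, once $N$ exceeds a polynomial in $1/\delta$. For $m=1$ the last result holds up to a logarithmic factor. Thus no method that uses polynomially many trajectories, on-policy or off-policy, improves the exponent $2/3$.

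**Keywords:** policy iteration, reinforcement learning, off-policy, search space, continuous time, lower bound, Bellman residual, unpredictable paths

## 1 Introduction

A reinforcement learning (RL) agent rarely evaluates a policy exactly. In a discounted Markov decision process (MDP) this does limited harm. If the critic errs by at most $\delta$, then *policy iteration* (PI) reaches a loss $O(\delta)$ in $O(\ln(1/\delta))$ iterations [2].

For environments in continuous time and space (CTS), Lee and Sutton [9] proposed an on-policy PI method and four off-policy ones, called API, QPI, EPI, and CPI. According to their theorems, all five generate the same values when evaluation is exact. The methods differ in their *search spaces*. API and QPI explore every state-action pair, whereas CPI remains model-free with only $m+1$ actions per state. In the exact theory this saving is free.

Several works treat inexact information in nearby settings. Ornik, Israel, and Topcu [10] estimate Lipschitz input-affine dynamics by finite differences along $m+1$ actions, and [5] adds observation errors. Our $\delta^{1/2}$ upper bound is an elementary estimate of the same kind. Yao et al. [12] give error bounds for off-policy PI with uniformly elliptic diffusions, which exclude deterministic dynamics. The closest lower bounds we know are those of [3, 8] for misspecified linear models. There, avoiding error amplification takes exponentially many queries because the feature dimension is large.

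In this work, we prove matching lower and upper bounds on error amplification in CTS, in fixed dimension, as a function of the search space. The lower bounds hold for every learner, even one that knows the dynamics. They hide a small reward in a thin tube that the behavior trajectories leave quickly. Against adaptive learners, the tube follows an unpredictable path in the sense of Benjamini, Pemantle, and Peres [1], built by the method of Häggström and Mossel [6].

## 2 RL Problem Formulation with Inexact Data

Let $\mathcal X\doteq\mathbb R^n$ and $\mathcal U\doteq[-1,1]^m$ with $n\ge m+1$. Fix $\gamma\in(0,1)$, $\lambda\doteq-\ln\gamma$, and $\Delta t>0$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm on $\mathbb R^m$. An environment $M$ consists of dynamics $\dot X_\tau=f(X_\tau,U_\tau)$ and a reward $R$. The class $\mathcal M$ is defined by two conditions.

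- (C1) $f(x,u)=f_d(x)+F_c(x)u$, $|f|\le L$, and $f(\cdot,u)$ is $\lambda/2$-Lipschitz for every $u\in\mathcal U$.
- (C2) $R(x,u)=R_0(x)-|u|^2/2$, where $|R_0|\le L$ and $R_0$ is $L$-Lipschitz.

Here $L$ is any constant above a threshold that depends on $m$ and $\gamma$. Both $f$ and $R_0$ are unknown. Unlike [9], we do not assume that all value functions are $C^1$.

A *signal* is a measurable map $w:[0,\infty)\to\mathcal U$. Its return and the optimal value are
$$J(x,w)\doteq\int_0^\infty e^{-\lambda\tau}R(X_\tau,w_\tau)\,d\tau\quad(X_0=x),\qquad v_*(x)\doteq\sup_wJ(x,w).$$
As in [9], a *policy* is a continuous map $\pi:\mathcal X\to\mathcal U$ with unique forward trajectories, and $v_\pi$ is its value function.

An *experiment* $(x,w)$ applies $w$ from $x$ for time $\Delta t$. Its *record* is
$$Z_\tau\doteq\Big(X_\tau,\ \int_0^\tau R_0(X_t)\,dt\Big),\qquad0\le\tau\le\Delta t.$$
The trajectory data used by the methods of [9] can be computed from such records. The learner receives a *report*, which is an arbitrary function within $\delta$ of the record, uniformly in $\tau$. This models systematic error, which repetition does not remove.

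After its experiments, the learner outputs a signal $w$ and suffers the *loss* $v_*(0)-J(0,w)$. The *minimax loss* is the infimum, over possibly randomized learners, of the worst expected loss over $\mathcal M$ and over reports. We denote it by $e(\mathcal E,\delta)$ for a fixed set $\mathcal E$ of experiments, and by $e_N(\delta)$ for $N$ experiments chosen adaptively.

All our lower bounds use one known $f$. A state-feedback law applied from a given state is then just a signal. So they also hold for learners that output policies, and the one for $e_N$ also covers feedback behaviors.

Fix affinely independent actions $u_0,\dots,u_m\in\mathcal U$. Constants implicit in $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ depend only on $n,m,\gamma,\Delta t,L$, and these actions, unless stated otherwise. Throughout, $\delta>0$ is below a threshold that depends on the same quantities.

## 3 Limits of Off-Policy Policy Iteration

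For $A\subseteq\mathcal U$, let $\mathcal X\times A$ denote the experiments that hold an action of $A$ constant, from every state. Constant actions are the behaviors used in the off-policy simulations of [9]. For a target policy $\pi$ and estimates $\hat v,\hat c$, the residual of CPI's policy evaluation equation in such an experiment is
$$r(x,u)\doteq\int_0^{\Delta t}\gamma^\tau\big[R(X_\tau,\pi(X_\tau))-\hat c(X_\tau)\cdot(u-\pi(X_\tau))\big]d\tau+\gamma^{\Delta t}\hat v(X_{\Delta t})-\hat v(x).$$
Call $(\pi,\hat v,\hat c)$ *$B$-regular* if $\pi,\hat v,\nabla\hat v,\hat c$ are bounded by $B$ and are $B$-Lipschitz.

**Theorem 1.** *Let $A$ be compact with $\{u_0,\dots,u_m\}\subseteq A\subseteq\mathcal U$, and put*
$$\theta\doteq\max_{u\in\mathcal U}\min_{a\in A}\|u-a\|,\qquad\varepsilon_A\doteq\sqrt{\delta\theta}+\delta^{2/3}.$$

- (P1) *$e(\mathcal X\times A,\delta)\asymp\varepsilon_A$.*
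- (P2) *In any $M\in\mathcal M$, if $(\pi,\hat v,\hat c)$ is $B$-regular and $|r|\le\delta$ on $\mathcal X\times A$, then $\sup|\hat v-v_\pi|\lesssim\varepsilon_A$. The constant also depends on $B$.*
- (P3) *For some $B\lesssim1$, there are an $M\in\mathcal M$ and a $B$-regular triple with $|r|\le\delta$ on $\mathcal X\times A$ and $\sup|\hat v-v_\pi|\gtrsim\varepsilon_A$.*

By comparison, a bounded $\hat v$ with *on-policy* Bellman residual at most $\delta$ is within $\delta/(1-\gamma^{\Delta t})$ of $v_\pi$, by summing a geometric series. Thus on-policy and off-policy evaluation have different orders of stability.

## 4 Extensions to Time-Varying and Adaptive Behaviors

CPI's search space can be improved by letting the action vary within an experiment. The next theorem says by how much.

**Theorem 2.** *Let $m\ge2$ and $1\le N\le\delta^{-(m-1)/3}$. For $N$ signals fixed in advance and run from every state,*
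$$\inf_{w^1,\dots,w^N}e\big(\mathcal X\times\{w^1,\dots,w^N\},\delta\big)\asymp\Big(\frac{\delta^{m+1}}{N}\Big)^{1/(2m+1)}.$$

At the upper end of this range the loss is $\delta^{2/3}$. Further progress is very expensive, even with adaptivity. Put $\Lambda\doteq1$ if $m\ge2$, and $\Lambda\doteq\ln^2(1/\delta)$ if $m=1$.

**Theorem 3.** *For every $N\ge2$,*
$$e_N(\delta)\gtrsim\Big(\frac{\delta}{\Lambda\ln N}\Big)^{2/3}+\delta.$$
*There is a constant $C_0$ such that, for $N\ge\delta^{-C_0}$, some $N$ nonadaptive experiments give a loss $\lesssim(\delta/\ln N)^{2/3}+\delta$.*

In particular, a loss $O(\delta)$ requires $\exp(\Omega(\delta^{-1/2}/\Lambda))$ trajectories. Ideal PI evaluates a policy at infinitely many states in one iteration. In the dimensions of the pendulum task of [9], even this does not improve the exponent.

**Theorem 4.** *Let $n=2$ and $m=1$. Suppose an actor submits $N\ge1$ policies adaptively. For each policy $\pi$ it receives only a function within $\delta$ of $v_\pi$ on all of $\mathcal X$. Then its worst expected loss over $\mathcal M$ is*
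$$\gtrsim\Big(\frac{\delta}{\ln^2(1/\delta)\,\ln(N/\delta)}\Big)^{2/3}.$$

Table 1: Order of the minimax loss under (C1) and (C2)

| Search space | Loss | Restriction |
|---|---|---|
| $\mathcal X\times\{u_0,\dots,u_m\}$ (CPI) | $\delta^{1/2}$ | constant actions |
| $\mathcal X\times\mathcal U$ (API, QPI) | $\delta^{2/3}$ | constant actions |
| $\mathcal X\times\{\text{best }N\text{ signals}\}$ | $(\delta^{m+1}/N)^{1/(2m+1)}$ | $m\ge2$, $N\le\delta^{-(m-1)/3}$ |
| $N$ adaptive experiments | $(\delta/\ln N)^{2/3}+\delta$ | $m\ge2$, $N\ge\delta^{-C_0}$ |

The lower bounds in (P1) and Theorem 2 use environments with a smooth $v_*$ and a smooth optimal policy. We do not claim this smoothness for Theorems 3 and 4. For $m=1$, Theorem 3 leaves a gap of at most a factor $\ln^{4/3}(1/\delta)$. The upper bounds on the loss concern information only, and we make no claim about computational cost.

## 5 Proofs of the Upper Bounds

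The learner is the standard consistent-model rule for bounded noise [11].

**Algorithm 1: Planning in a Consistent Environment**

1. Perform the prescribed experiments.
2. Choose any $M'\in\mathcal M$ whose records are within $\delta$ of all reports.
3. Output a $K$-Lipschitz signal that is optimal for $M'$ from $0$.

Step 2 is possible because the true environment qualifies. The next lemma justifies step 3.

**Lemma 1.** *There is $K\lesssim1$ such that, in every $M\in\mathcal M$, a $K$-Lipschitz signal attains $v_*(0)$.*

*Proof.* Mollify $f$ and $R_0$ in $x$ at scale $1/k$, which preserves (C1) and (C2), and truncate the horizon at $k$. The dynamics are affine in $u$, the reward is concave in $u$, and $\mathcal U$ is compact and convex. Hence an optimal signal exists, and Pontryagin's principle [4] gives it as the Euclidean projection
$$w_\tau=\operatorname{Proj}_{\mathcal U}\big(F_c(X_\tau)^{\mathsf T}p_\tau\big),\qquad\dot p=\lambda p-(\partial_xf)^{\mathsf T}p-\nabla R_0,\quad p_k=0.$$
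Since $|\partial_xf|\le\lambda/2$, we get $|p|\le2L/\lambda$ and $|\dot p|\le4L$. The map $\tau\mapsto F_c(X_\tau)$ is bounded and Lipschitz by (C1). So $w$ is $K$-Lipschitz with $K$ independent of $k$. Extend it by a constant after time $k$.

By Gronwall's inequality, mollification moves any trajectory by at most $e^{\lambda\tau/2}/k$. The modified returns therefore converge to $J(0,\cdot)$ uniformly over signals. A locally uniform subsequential limit of the optimal signals, which exists by Arzelà–Ascoli, is optimal for $M$. ∎

Fix $M$. A *defect* is a scalar or vector function $D(x,u)=D_0(x)+D_1(x)u$ that is bounded and Lipschitz in $x$, with constants $\lesssim1$. Along the trajectories of $M$, write
$$I(x,w,\tau)\doteq\int_0^\tau D(X_t,w_t)\,dt.$$
An *$(h,\eta)$-library* is a set $\mathcal W$ of signals that contains the constants $u_0,\dots,u_m$ and has the following property. For every $K$-Lipschitz signal $w$, some $\tilde w\in\mathcal W$ satisfies
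$$\Big|\int_0^\tau(w_t-\tilde w_t)\,dt\Big|\le\eta\qquad(0\le\tau\le h).$$
Let $T_\delta\doteq\lambda^{-1}\ln(1/\delta)$ and $\Omega\doteq\{|x|\le LT_\delta\}$. Trajectories from $0$ stay in $\Omega$ until time $T_\delta$.

**Lemma 2.** *Let $\mathcal W$ be an $(h,\eta)$-library with $\sqrt\delta\le h\le1$, and put $E\doteq\delta/h+\eta$. Suppose that*
$$|I(x,\tilde w,\tau)|\lesssim\delta\qquad(x\in\Omega,\ \tilde w\in\mathcal W,\ \tau\le h).\tag{1}$$
*Then every $K$-Lipschitz signal $w$, applied from $0$, satisfies*
$$|I(0,w,T)|\lesssim(1+T)E\quad(T\le T_\delta),\qquad\Big|\int_0^\infty e^{-\lambda\tau}D(X_\tau,w_\tau)\,d\tau\Big|\lesssim E.$$

*Proof.* We have $I(x,u_j,\tau)=\tau D(x,u_j)+O(\tau^2)$. Taking $\tau=\sqrt\delta$ gives $|D(x,u_j)|\lesssim\sqrt\delta$ on $\Omega$. By affine independence, $|D_1|\lesssim\sqrt\delta\le h$ on $\Omega$.

Divide $[0,T]$ into at most $1+T/h$ pieces of length at most $h$. Consider one piece, shifted to $[0,\tau]$, with initial state $x\in\Omega$. Choose $\tilde w\in\mathcal W$ for it, and let $\tilde X$ be the trajectory of $\tilde w$ from $x$. Put $Q_t\doteq\int_0^t(w-\tilde w)$. Then
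$$X_t-\tilde X_t=\int_0^t\big[f(X,\tilde w)-f(\tilde X,\tilde w)\big]+\int_0^tF_c(X)\,dQ.$$
Integration by parts bounds the last term by $O(\eta)$. Gronwall's inequality then gives $|X-\tilde X|\lesssim\eta$. Similarly,
$$I(x,w,\tau)-I(x,\tilde w,\tau)=\int_0^\tau\big[D(X,\tilde w)-D(\tilde X,\tilde w)\big]+D_1(X_\tau)Q_\tau-\int_0^\tau\frac{dD_1(X_t)}{dt}Q_t\,dt.$$
Each term on the right is $O(\eta h)$. So each piece contributes $O(\delta+\eta h)=O(hE)$, which proves the first claim.

For the second, integrate by parts on $[0,T_\delta]$ and use the first. The remaining tail is $O(e^{-\lambda T_\delta})=O(\delta)$. ∎

**Lemma 3.** *In Algorithm 1, the defect $D\doteq(f-f',R_0-R_0')$ satisfies $|I(x,w,\tau)|\lesssim\delta$ for every experiment $(x,w)$ performed and every $\tau\le\Delta t$. If $D$ satisfies the hypotheses of Lemma 2, the loss is $\lesssim E$.*

*Proof.* Let $X'$ and $Z'$ be the trajectory and record in $M'$. Then $|Z-Z'|\le2\delta$, and
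$$I(x,w,\tau)=Z_\tau-Z'_\tau-\int_0^\tau\big[(f',R_0')(X,w)-(f',R_0')(X',w)\big]=O(\delta).$$

Now apply a $K$-Lipschitz signal $w$ from $0$ in both environments. Lemma 2 and Gronwall's inequality give $|X_\tau-X'_\tau|\lesssim(1+\tau)e^{\lambda\tau/2}E$ for $\tau\le T_\delta$. The returns differ by
$$\int_0^\infty e^{-\lambda\tau}(R_0-R_0')(X_\tau)\,d\tau+\int_0^\infty e^{-\lambda\tau}\big[R_0'(X_\tau)-R_0'(X'_\tau)\big]d\tau.$$
The first integral is $O(E)$ by Lemma 2. So is the second, since its tail after $T_\delta$ is $O(\delta)$. Both environments have $K$-Lipschitz optimal signals, so the loss is $O(E)$. ∎

**Upper bound in (P1).** The constants in $A$ form an $(h,\eta)$-library with $\eta\lesssim\theta h+h^2$. Take
$$h=\min\{\sqrt{2\delta/\theta},\ \delta^{1/3}\},$$
with $h=\delta^{1/3}$ if $\theta=0$. Since $\theta\le2$ and $\delta$ is small, $\sqrt\delta\le h\le\min\{1,\Delta t\}$. Then $E\lesssim\varepsilon_A$, and Lemma 3 applies. ∎

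**Proof of (P2).** Use the defect
$$D(x,u)\doteq R(x,\pi(x))-\hat c(x)\cdot(u-\pi(x))+\nabla\hat v(x)\cdot f(x,u)-\lambda\hat v(x).\tag{2}$$
For a constant action $u\in A$, we have $r(x,u)=\int_0^{\Delta t}\gamma^\tau D(X_\tau,u)\,d\tau$. Hence
$$G(x)\doteq\int_0^\infty\gamma^\tau D(X_\tau,u)\,d\tau=\sum_{k\ge0}\gamma^{k\Delta t}r(X_{k\Delta t},u)=O(\delta).$$
Along the trajectory, $\frac d{d\tau}G(X_\tau)=\lambda G(X_\tau)-D(X_\tau,u)$. Integrating this identity gives (1).

Along a trajectory of $\pi$, the signal $\pi(X_\tau)$ is $BL$-Lipschitz, and
$$v_\pi(0)-\hat v(0)=\int_0^\infty\gamma^\tau D(X_\tau,\pi(X_\tau))\,d\tau.$$
Apply Lemma 2 with $BL$ in place of $K$ and with the preceding library. Translating the origin gives the same bound at every state. ∎

**Upper bound in Theorem 2.** Put $\varepsilon\doteq(\delta^{m+1}/N)^{1/(2m+1)}$ and $h\doteq\delta/\varepsilon$. By these definitions and the range of $N$,
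$$h^{m+1}=N\varepsilon^m,\qquad\sqrt\delta\le h\le\delta^{1/3}.\tag{3}$$
The $N$ signals have room for $N\lfloor\Delta t/h\rfloor$ constant pieces of length $h$. Fill them with $u_0,\dots,u_m$ and a grid in $\mathcal U$ of covering radius $\lesssim(h/N)^{1/m}$. By (3), these constants form a library with
$$\eta\lesssim(h/N)^{1/m}h+h^2\lesssim\varepsilon.$$
The flow maps of a fixed signal are bijections of $\mathcal X$, so each piece is started from every state. A defect integral within a piece is a difference of two integrals bounded in Lemma 3. Thus (1) holds, and $E\lesssim\varepsilon$. ∎

**Upper bound in Theorem 3.** Put $\varepsilon\doteq(\delta/\ln N)^{2/3}+\delta$ and $h\doteq\rho\delta/\varepsilon$, where $\rho\le\min\{1,\Delta t\}$ is a small constant. Since $\varepsilon\le2\delta^{2/3}$, we have $\sqrt\delta\le h\le\rho$.

We build a library by the entropy argument of [7]. Sample the primitive $\int_0^\tau w$ of a $K$-Lipschitz signal at the times $k\sqrt\varepsilon$, for $0\le k\le\lceil h/\sqrt\varepsilon\rceil$. Round the samples to $\varepsilon\mathbb Z^m$. The sample at $k=1$ has $O(\varepsilon^{-m/2})$ possible values. Second differences are $O(\varepsilon)$, so each later sample has $O(1)$ possible values given its predecessors. By linear interpolation, signals with the same rounded samples have primitives within $O(\varepsilon)$ on $[0,h]$.

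Keep one signal for each possible sequence, and add $u_0,\dots,u_m$. This is a library with $\eta\lesssim\varepsilon$ and
$$\ln|\mathcal W|\lesssim\ln(1/\varepsilon)+h/\sqrt\varepsilon\le\ln(1/\delta)+\rho\ln N.$$
Run each of its signals from every point of a $\delta$-net of $\Omega$. For small $\rho$, this takes at most $\delta^{-C}\sqrt N$ experiments for some constant $C$. That is at most $N$ when $N\ge\delta^{-2C}$.

For $\tau\le1$, the function $I(\cdot,\tilde w,\tau)$ is $O(1)$-Lipschitz. So the bound of Lemma 3 extends from the net to $\Omega$. Thus (1) holds, and $E\lesssim\varepsilon$. ∎

## 6 Hard Examples: Proofs of the Lower Bounds

Write $x=(s,y,z)\in\mathbb R\times\mathbb R^m\times\mathbb R^{n-m-1}$ and fix
$$\dot s=1,\qquad\dot y=u,\qquad\dot z=0.$$
The coordinate $z$ plays no role and is omitted. Only $R_0$ will vary.

**A tube that fixed behaviors miss.** For a bounded smooth function $W(s,y)$, define the state reward
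$$R^W\doteq\lambda W-\partial_sW-\tfrac12|\nabla_yW|^2.$$
With $R_0=R^W$, differentiating $e^{-\lambda\tau}W(X_\tau)$ gives
$$J(x,w)=W(x)-\tfrac12\int_0^\infty e^{-\lambda\tau}|w_\tau-\nabla_yW(X_\tau)|^2d\tau.\tag{4}$$
If $\nabla_yW$ takes values in $\mathcal U$, it is therefore an optimal policy, and $v_*=W$.

Let the *nominal action* $\bar u(s)$ be either a constant in $\mathcal U$ or $\frac12\sin(s/2)\,\mathbf e_1$, where $\mathbf e_1$ is the first coordinate vector. For $0<\ell\le1$, define
$$\zeta\doteq y-\int_0^s\bar u,\qquad\mathcal T\doteq\{|s|\le2,\ \|\zeta\|\le\ell\}.$$
Fix three smooth compactly supported functions.

- $\psi$ is defined on $\mathbb R$, with $|\psi'|\le1$ and $\psi(t)=t$ for $|t|\le4$.
- $\Psi(s,y)\in[0,1]$ is supported in $\{|s|\le2,\|y\|\le4\}$ and equals $1$ on $\{|s|\le1,\|y\|\le2\}$.
- $\varphi$ is supported in $[-1,1]^m$, with $|\varphi|\le1$ and $\varphi(\xi)=\xi_1$ for $|\xi|\le1/2$.

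Put $\bar W\doteq\sum_i\bar u_i(s)\psi(y_i)$. Then $\nabla_y\bar W$ takes values in $\mathcal U$ and equals $\bar u$ on the support of $\Psi$.

**Lemma 4.** *There is a constant $C_1\ge1$ with the following property. Suppose that $\sup\|\bar u\|\le1-C_1\sqrt\ell$, and that every experiment in $\mathcal E$ spends time at most $\delta/(C_1\ell)$ in $\mathcal T$. Then $e(\mathcal E,\delta)\gtrsim\ell$.*

*Proof.* Define
$$V_0\doteq-\sqrt\ell\sqrt{\ell^2+|\zeta|^2},\qquad V_1\doteq\ell^{3/2}\varphi(\zeta/\ell),\qquad V_\pm\doteq V_0\pm V_1,\qquad W_\pm\doteq\bar W+\Psi V_\pm.$$
Let $M_\pm$ have state reward $R^{W_\pm}$. Since $(\partial_s+\bar u\cdot\nabla_y)\zeta=0$,
$$R^{W_\pm}=R^{\bar W}+\lambda\Psi V_\pm-V_\pm(\partial_s+\bar u\cdot\nabla_y)\Psi-\tfrac12|\nabla_y(\Psi V_\pm)|^2.\tag{5}$$
On the support of $\Psi$, the functions $V_\pm$ and their first derivatives are $O(\sqrt\ell)$, and their second derivatives are $O(1/\sqrt\ell)$. So (5) is bounded and Lipschitz, with constants depending only on $m$ and $\gamma$. Hence $M_\pm\in\mathcal M$.

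For large $C_1$, the margin on $\bar u$ ensures that $\nabla_yW_\pm$ takes values in $\mathcal U$. Both environments thus have smooth optimal values and policies.

By (5), the two rewards agree outside $\mathcal T$. Inside it they differ by at most $C_1\ell$, after enlarging $C_1$. So the records of $M_-$ are valid reports in both environments.

Now apply any signal from $0$. For $\tau\le1$ we have $\Psi=1$ along its trajectory. By (4), its two losses sum to at least
$$e^{-\lambda}\int_0^1\big(|\dot\zeta-\nabla V_0|^2+|\nabla V_1|^2\big)d\tau\ \ge\ e^{-\lambda}\int_0^1\big(|\nabla V_0|^2+|\nabla V_1|^2\big)d\tau,$$
where the gradients are in $\zeta$. The inequality holds because
$$\int_0^1\dot\zeta\cdot\nabla V_0\,d\tau=V_0(\zeta(1))-V_0(0)\le0.$$
If $|\zeta|\le\ell/2$, then $|\nabla V_1|^2=\ell$. Otherwise $|\nabla V_0|^2\ge\ell/5$. The learner's output has the same distribution in both environments, so its expected loss is at least $e^{-\lambda}\ell/10$ in one of them. ∎

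No trajectory spends more than time $4$ in $\mathcal T$. Taking $\bar u=0$ and $\ell=\delta/(4C_1)$ shows that
$$\text{the minimax loss is}\ \gtrsim\delta\ \text{even if all experiments are performed.}\tag{6}$$
The values of every policy in these two environments also differ by at most $\delta$. So (6) holds for the actor of Theorem 4 as well.

Below, $\rho>0$ denotes a sufficiently small constant.

**Lower bound in (P1).** First take $\bar u=\frac12\sin(s/2)\,\mathbf e_1$. Under any constant action, $\ddot\zeta_1\le-1/8$ while $|s|\le2$. So $|\dot\zeta_1|\le\sqrt\ell$ only on an interval of length at most $16\sqrt\ell$. On either side of that interval, $\zeta_1$ is monotone and lies in $[-\ell,\ell]$ for time at most $2\sqrt\ell$. The time in $\mathcal T$ is therefore at most $20\sqrt\ell$. Lemma 4 applies with $\ell=\rho\delta^{2/3}$. This proves the claim when $\theta\le\delta^{1/3}$.

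If $\theta>\delta^{1/3}$, choose $u\in\mathcal U$ at distance $\theta$ from $A$, and set $\bar u=(1-\theta/2)u$. Then $\|\bar u\|\le1-\theta/2$, and $\bar u$ is at distance at least $\theta/2$ from $A$. Every experiment spends time at most $4\ell/\theta$ in $\mathcal T$. Take $\ell=\rho\sqrt{\delta\theta}$. Then $\sqrt\ell\le\sqrt\rho\,\theta$ and $4\ell^2/\theta=4\rho^2\delta$, so both hypotheses of Lemma 4 hold. ∎

**Proof of (P3).** Use the same $\bar u$ and $\ell\gtrsim\varepsilon_A$, and set
$$g\doteq\ell\,\Psi\,\varphi(\zeta/\ell),\qquad R_0\doteq R^{\bar W}+g,\qquad\hat v\doteq\bar W,\qquad\pi\doteq\hat c\doteq\nabla_y\bar W.$$
This environment lies in $\mathcal M$, and the triple is $B$-regular with $B\lesssim1$. Substitution in (2) gives $D=g$. Since $|g|\le\ell$ and $g$ vanishes outside $\mathcal T$, we have $|r|\le\delta$ on $\mathcal X\times A$.

From $x=(0,\ell\mathbf e_1/2)$, the policy $\pi$ keeps $\zeta=\ell\mathbf e_1/2$ until $s=2$. Hence
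$$v_\pi(x)-\hat v(x)=\int_0^\infty e^{-\lambda\tau}g(X_\tau)\,d\tau\ge e^{-\lambda}\ell/2.\qquad∎$$

**Lower bound in Theorem 2.** Take $\varepsilon$ and $h$ as in (3), and let $\ell=\rho\varepsilon$. Choose the constant $\bar u$ uniformly from $[-\frac12,\frac12]^m$. For a signal $w$, let $P_w$ be the area of the set of pairs $(\tau,\tau')\in[0,\Delta t]^2$ such that
$$\tau'\ge\tau+h,\qquad\Big\|\int_\tau^{\tau'}(w_t-\bar u)\,dt\Big\|\le2\ell.$$
For a given pair, the second condition confines $\bar u$ to a cube of side $4\ell/(\tau'-\tau)$. Using $m\ge2$ and (3),
$$\mathbb E\sum_{i=1}^NP_{w^i}\le N\Delta t\int_h^\infty(4\ell/t)^m\,dt\le\Delta t\,(4\rho)^mh^2<h^2/2.$$
Fix a value of $\bar u$ for which this sum is below $h^2/2$.

Suppose that $w^i$, from some initial state, lies in $\mathcal T$ on a set of times $S$ with measure $|S|\ge2h$. Every pair in $S^2$ with $\tau'\ge\tau+h$ is counted in $P_{w^i}$. So
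$$P_{w^i}\ge\int_S\big(|S\cap[\tau,\infty)|-h\big)_+d\tau=\tfrac12(|S|-h)^2\ge h^2/2,$$
a contradiction. Every experiment therefore spends time less than $2h=2\rho\delta/\ell$ in $\mathcal T$, and Lemma 4 applies. ∎

**A tube that adaptive behaviors miss.** We need a path that is cheap to follow but hard to guess. As in [6], its velocity is a sum of random terms refreshed on geometric time scales. The exponential tail follows from the moment argument usually credited to Khasminskii. Put $\sigma^2\doteq e^{-\lambda}/(4m)$.

**Lemma 5.** *Let $\delta\le\ell\le1/4$. There are a number $\alpha\lesssim\Lambda\sqrt\ell$ and a random piecewise linear path $Y:[0,1]\to\mathbb R^m$, with $Y(0)=0$ and $\|\dot Y\|\le\sigma\sqrt\ell$, such that the following holds. For every fixed measurable curve $y:[0,1]\to\mathbb R^m$, the overlap*
$$T_y\doteq\big|\{s\in[0,1]:\|y(s)-Y(s)\|\le2\ell\}\big|$$
*satisfies $\mathbb P(T_y>2\alpha t)\le2e^{-t}$ for all $t>0$.*

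*Proof.* Let $h\doteq\sqrt\ell$ and $d\doteq\lceil\log_2(1/h)\rceil$. For $0\le j<d$, put
$$a_j\doteq\frac1{(j+1)(j+2)}\quad(m\ge2),\qquad a_j\doteq\frac1d\quad(m=1).$$
Let the $\xi_{j,k}$ be independent and uniform on $[-1,1]^m$, and define
$$\dot Y(s)\doteq\sigma h\sum_{j<d}a_j\,\xi_{j,\lfloor s/(2^jh)\rfloor}.$$
The speed bound follows from $\sum_ja_j\le1$. Let $\mathcal F_s$ be generated by the $\xi_{j,k}$ with $k2^jh\le s$. It determines $Y$ on $[0,s]$.

Suppose that $0\le s<s'\le1$ and $2^{j+1}h\le s'-s<2^{j+2}h$ for some $j\ge0$. Then $j<d$, and $(s,s']$ contains a whole block $[k2^jh,(k+1)2^jh)$. This block adds $\sigma a_j2^j\ell\,\xi_{j,k}$ to $Y(s')$, and $\xi_{j,k}$ is not among the generators of $\mathcal F_s$. Conditioning on all the other variables gives
$$\mathbb P\big(\|y(s')-Y(s')\|\le2\ell\mid\mathcal F_s\big)\le\Big(\frac2{\sigma a_j2^j}\Big)^m.$$
So the expected overlap after time $s$, given $\mathcal F_s$, is at most
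$$\alpha\doteq2h+\sum_{j<d}2^{j+1}h\Big(\frac2{\sigma a_j2^j}\Big)^m.$$
This is $O(h)$ if $m\ge2$ and $O(d^2h)$ if $m=1$. In both cases $\alpha\lesssim\Lambda\sqrt\ell$.

Write $T_y^k$ as $k!$ times an integral over $s_1<\dots<s_k$. Integrate out the last variable conditionally on $\mathcal F_{s_{k-1}}$, and repeat. This gives $\mathbb E\,T_y^k\le k!\,\alpha^k$. Hence $\mathbb E\,e^{T_y/(2\alpha)}\le2$, and Markov's inequality finishes the proof. ∎

**Lower bound in Theorem 3.** Put $c_0\doteq e^{-\lambda}/8$ and $\ell\doteq\rho\,(\delta/(\Lambda\ln N))^{2/3}$. By (6), it suffices to prove a loss $\gtrsim\ell$ when $\ell\ge2\delta/c_0$.

Let $M_Y$ have the state reward
$$R_0(s,y)\doteq\min\{s,1-s\}\,\big(\ell-\|y-Y(s)\|\big)_+\qquad(0\le s\le1),$$
with $R_0=0$ for all other $s$. Then $M_Y\in\mathcal M$. Following $Y$ and then using the zero action shows that
$$v_*(0)\ge e^{-\lambda}\ell/4-m\sigma^2\ell/2=c_0\ell.$$
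Call the environment with $R_0=0$ the *null* environment. In $M_Y$, report the null record whenever it is a valid report, and the true record otherwise.

Fix the learner's random seed and run it on null records. Its experiments and its output determine $N+1$ curves $y(s)$, which do not depend on $Y$. Restrict them to $[0,1]$, and extend them arbitrarily where they are undefined.

By Lemma 5 and a union bound, with probability at least $1/2$ all these curves satisfy
$$\ell\,T_y\le2\alpha\ell\ln(4N+4)\le\delta.$$
On this event, induction on the experiments shows that the learner sees only null records in $M_Y$. It then gives the same output, whose return in $M_Y$ is at most $\delta$. Its loss is at least $c_0\ell-\delta\ge c_0\ell/2$.

Averaging over $Y$ and the seed shows that the expected loss is at least $c_0\ell/4$ in some $M_Y$. ∎

**Proof of Theorem 4.** Let $\ell$ be $\rho$ times the claimed bound. By (6), we may again assume $\ell\ge2\delta/c_0$, and we use the environments $M_Y$. We first show that a few curves approximate all relevant trajectories of any one policy $\pi$.

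By Peano's theorem, every state with $0\le s\le1$ lies on a solution of $dy/ds=\pi(s,y)$ that starts at $s=0$. By forward uniqueness, its trajectory is a tail of that solution. Trajectories from $s<0$ pass through $s=0$. So it suffices to consider the solutions on $[0,1]$.

These solutions are $1$-Lipschitz, and forward uniqueness makes them pointwise ordered. Only those with $|y(0)|\le2$ can meet the support of $R_0$. Their integrals $\int_0^1y$ lie in $[-3,3]$.

The difference of two ordered solutions is nonnegative and $2$-Lipschitz. If it exceeds $\ell$ somewhere, its integral exceeds $\ell^2/4$. Group the solutions by their integrals into intervals of length at most $\ell^2/4$, and keep one solution from each nonempty group. This gives at most $\lceil24/\ell^2\rceil$ representatives, and every relevant solution is uniformly within $\ell$ of one of them.

A solution collects hidden reward only when it is within $\ell$ of $Y$. Its representative is then within $2\ell$ of $Y$. So if all representatives satisfy $\ell\,T_y\le\delta$, the null value function of $\pi$ is within $\delta$ of $v_\pi$ on all of $\mathcal X$.

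Now repeat the proof of the lower bound in Theorem 3, reporting null value functions whenever they are valid. The union bound runs over at most $N\lceil24/\ell^2\rceil+1$ curves. Since $\ell\ge\delta$, the logarithm of this number is $O(\ln(N/\delta))$. The expected loss is therefore at least $c_0\ell/4$ in some $M_Y$. ∎

## References

[1] I. Benjamini, R. Pemantle, and Y. Peres. Unpredictable paths and percolation. *Annals of Probability*, 26(3):1198–1211, 1998.

[2] D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[3] S. S. Du, S. M. Kakade, R. Wang, and L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? In *ICLR*, 2020.

[4] W. H. Fleming and R. W. Rishel. *Deterministic and Stochastic Optimal Control*. Springer, 1975.

[5] D. Ge, M. Ornik, and U. Topcu. Robust myopic control for systems with imperfect observations. arXiv:1811.09000, 2018.

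[6] O. Häggström and E. Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\varepsilon$ dimensions. *Annals of Probability*, 26(3):1212–1231, 1998.

[7] A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14(2):3–86, 1959.

[8] T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. In *ICML*, 2020.

[9] J. Y. Lee and R. S. Sutton. Policy iteration for discounted reinforcement learning problems in continuous time and space. In *RLDM*, 2017. Extended version: arXiv:1705.03520.

[10] M. Ornik, A. Israel, and U. Topcu. Control-oriented learning on the fly. arXiv:1709.04889, 2017.

[11] L. Plaskota. *Noisy Information and Computational Complexity*. Cambridge University Press, 1996.

[12] C. Yao, Y. P. Zhang, L. Yang, and Y. Zhu. A model-free continuous-time RL algorithm from discrete-time off-policy data with end-to-end guarantees. arXiv:2610.28915, 2026.
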